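\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dmin}{D_{\min}}
\DeclareMathOperator{\spn}{span}

\newtheorem{theor}{Theorem}
\newtheorem{cor}[theor]{Corollary}
\newtheorem{lem}[theor]{Lemma}
\newtheorem{defin}[theor]{Definition}
\newtheorem{rem}[theor]{Remark}

\title{The Exact Size of Universal Keys for Permutation Invariant Embeddings in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Through its equivalence with real phase retrieval, the sorting encoder for two points in $\R^d$ is known to need exactly $2d-1$ projections. We find the exact number for any number $n$ of points, once $d\geq 4\lfloor\log_2 2n\rfloor^3$. If $n$ has $m$ binary digits and begins with exactly $r$ ones, the number is $m(d-1)+r$, except that it is one less when $r$ is odd and at least $5$. Almost every choice of that many projections gives a bi-Lipschitz embedding of $\R^{n\times d}/S_n$, and no smaller choice is injective.
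\end{abstract}

\section{Introduction}

Real phase retrieval is one of the few nonlinear inverse problems whose measurement count is known exactly. Given a matrix $A\in\R^{d\times D}$ with columns $a_1,\ldots,a_D$, the task is to recover $x\in\R^d$, up to sign, from $\alpha_A(x)=(|\ip{x}{a_k}|)_{k=1}^D$. By \cite{bce}, this is possible for all $x$ precisely when $A$ satisfies the case $m=2$ of the following condition. As a result, $2d-1$ columns are necessary, and almost any $2d-1$ columns suffice.

\begin{defin}
The matrix $A$ has the {\em $m$-fold complement property} if its columns cannot be covered by $m$ linear hyperplanes.
\end{defin}

A second recovery problem comes from learning on sets and graphs. The group $S_n$ permutes the rows of $X\in\R^{n\times d}$, and an orbit is a multiset of $n$ points of $\R^d$. The sorting encoder of Balan, Haghani and Singh \cite{bhs} is
\begin{equation}
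\beta_A(X)=\left[\ \downarrow\!(Xa_1)\ \cdots\ \downarrow\!(Xa_D)\ \right],
\end{equation}
where $\downarrow$ arranges a vector in decreasing order. Whenever $\beta_A$ separates orbits, it is bi-Lipschitz for the quotient metric \cite[Theorem 1.2]{bhs}.

\begin{defin}
If $\beta_A$ separates the $S_n$-orbits, $A$ is called a {\em universal key} for $\R^{n\times d}$. The least number of columns of such a key is denoted $\Dmin(n,d)$. We call $A$ {\em generic} if its entries are algebraically independent over $\Q$, as is the case for almost every $A$.
\end{defin}

Balan and Tsoukanis \cite{bt} proved that for $n=2$ the universal keys are exactly the phase retrievable frames, so that $\Dmin(2,d)=2d-1$. They left the case $n>2$ open. Put $m=\lfloor\log_2 2n\rfloor$. Dym, Wellershoff, Tsoukanis, Levy and Balan \cite{dym} give the bounds
\[
m(d-1)+1\leq \Dmin(n,d)\leq n(d-1)+1 .
\]
In the plane, Matou\v{s}ek, P\v{r}\'{\i}v\v{e}tiv\'y and \v{S}kovro\v{n} \cite{mps} had obtained the upper bound $O(\log n\log\log n)$.

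The closest work to ours is by Lester and S{\o}rensen \cite{ls}. Building on \cite{mps} and on lemmas of Hair and Sahai, they prove $\Dmin(n,d)=O(d\log n\log\log n)$. They also raise the lower bound by one when $n\geq 3\cdot 2^{m-2}$, and they settle several small pairs $(n,d)$ by computer. Even for three points, their general bounds are $2d\leq\Dmin(3,d)\leq 3d-2$. They leave open whether a special key can be shorter than a generic one.

Here we determine $\Dmin(n,d)$ for every $n$ and every $d\geq 4m^3$, and we show that generic keys attain it.

\section{Main Results}

Fix $n\geq2$. Its binary expansion has $m=\lfloor\log_2 2n\rfloor$ digits. Let $r$ be the number of leading ones. Thus, for $1\leq j\leq m$,
\begin{equation}\label{eq:r}
j\leq r\iff 2^{m+1}-2^{m+1-j}\leq 2n .
\end{equation}
Set $j^*=j-1$ if $j\geq 5$ is odd, and $j^*=j$ otherwise. The map $j\mapsto j^*$ is nondecreasing.

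\begin{theor}\label{th:main}
For $d\geq 4m^3$, these three statements about $D$ are equivalent.
\begin{enumerate}
\item Some $A\in\R^{d\times D}$ is a universal key for $\R^{n\times d}$.
\item Every generic $A\in\R^{d\times D}$ is a universal key for $\R^{n\times d}$.
\item $D\geq m(d-1)+r^*$.
\end{enumerate}
In particular, $\Dmin(n,d)=m(d-1)+r^*$.
\end{theor}

We work in the group ring $\Z[\R^d]$ of finite sums $\mu=\sum_x\mu(x)t^x$ with integer coefficients. It is an integral domain, and the norm $\norm{\mu}=\sum_x|\mu(x)|$ is submultiplicative. A vector $a$ {\em annihilates} $\mu$ if the ring homomorphism $t^x\mapsto t^{\ip{x}{a}}$ into $\Z[\R]$ sends $\mu$ to $0$. Write
\[
P(v_1,\ldots,v_j)=(1-t^{v_1})\cdots(1-t^{v_j}).
\]

\begin{defin}\label{def:box}
A {\em double box of order $j$}, where $1\leq j\leq m$, is an element
\[
\mu=\pm t^v P(x_1,\ldots,x_{m-j})\big(P(y)-P(z)\big)
\]
of norm $2^{m+1}-2^{m+1-j}$. Here $y=(y_1,\ldots,y_j)$ and $z=(z_1,\ldots,z_j)$, all $x_i,y_i,z_i$ are nonzero, $y_i\neq z_l$ for all $i,l$, and $\sum y_i\neq\sum z_i$.
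\end{defin}

\begin{rem}
Signed multisets and their products are the standard tools for lower bounds \cite{mps,ls}. The case $j=1$ of the construction below is in \cite{dym}, and the case $j=2$ is in \cite{ls}; planar versions of both are in \cite{mps}. Our upper bound rests on Theorem \ref{th:box}, proved independently later in this section. It says that near the threshold every ambiguity of a generic key is a double box.
\end{rem}

\begin{proof}[Proof of Theorem \ref{th:main}]
A key $A$ fails to be universal if and only if all its columns annihilate some $\mu\neq0$ with $\norm{\mu}\leq 2n$. Indeed, the difference of two multisets with the same encoding is such a $\mu$. Conversely, the positive and negative parts of $\mu$ have the same size, and can be padded with common points to size $n$. The implication $(2)\to(1)$ is clear.

\medskip
$(1)\to(3)$: Put $j=r^*$ and let $A$ be any matrix with $D=m(d-1)+j-1$ columns. By \eqref{eq:r}, it suffices to find $\mu\neq0$, annihilated by all columns, with $\norm{\mu}\leq 2^{m+1}-2^{m+1-j}$. Shorter keys then fail as well.

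Choose a maximal family of disjoint, linearly dependent $d$-sets of columns, and let $b$ be its size. If $b\geq j-1$, then $m$ hyperplanes $v_i^\perp$ cover the columns, and $\mu=P(v_1,\ldots,v_m)$ works.

Otherwise $g=j-b\geq2$. Set aside these $b$ blocks, and $m-j$ further blocks of $d-1$ columns. There remain $gd-1$ columns, any $d$ of which are independent. We claim that they split into blocks $B_1,\ldots,B_g$ of size $d-1$, with normals $v_1,\ldots,v_g$, and a set $C$ of size $g-1$, so that:
\begin{itemize}
\item[(a)] $v_1,\ldots,v_g$ are independent;
\item[(b)] any $g-1$ of the vectors $\bar v_i=(\ip{v_i}{a})_{a\in C}$ form a basis of $\R^{g-1}$.
\end{itemize}

Split the columns uniformly at random. For (a), fix $i$ and pick $a\in C$ at random. Condition on the other blocks and on the basis $B_i\cup\{a\}$. Up to scale, $v_i$ is then a uniformly random member of the dual basis. So it lies in the span of the other normals with probability at most $(g-1)/d$.

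For (b), fix $i\neq l$ and condition on $C$ and on the blocks other than $B_i,B_l$. Choose $0\neq u\in\spn C$ orthogonal to the $g-2$ normals of those blocks. If $\bar v_i$ is a combination of the corresponding $g-2$ vectors $\bar v_{i'}$, then $v_i\perp u$. Pick $a\in B_l$ at random and condition also on the basis $B_i\cup\{a\}$. Then $v_i\perp u$ means that the coordinate of $u$ at $a$ vanishes. A nontrivial relation among our columns involves at least $d+1$ of them, so at most $g-2$ coordinates of $u$ vanish. This event therefore has probability at most $(g-2)/d$.

The total failure probability is at most $g(g-1)^2/d<1$, which proves the claim. We now have $m$ blocks, each inside a hyperplane, together with $C$.

(i) Suppose $g$ is even. By (a) and (b) there are multiples $y_i\neq0$ of the $v_i$ whose sum $w$ is nonzero and orthogonal to $C$. As the number of factors is even,
\[
\nu=P(y)-P(-y)=(1-t^{-w})P(y).
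\]
Thus $\nu\neq0$ is annihilated by $B_1,\ldots,B_g$ and $C$. The constant terms cancel, so $\norm{\nu}\leq 2^{g+1}-2$.

(ii) Suppose $g$ is odd and $b\geq1$. Start with $y_1,\ldots,y_g$ as in (i), and add a small nonzero normal $y_0$ of one of the dependent blocks. By (b), a small rescaling of $y_1,\ldots,y_g$ keeps the sum orthogonal to $C$. All these vectors and their sum stay nonzero. Now (i) applies with $g+1\leq j$ blocks.

(iii) Suppose $g$ is odd and $b=0$. Then $g=j=3$ and $C=\{a,a'\}$. All $\ip{v_i}{a}$ and $\ip{v_i}{a'}$ are nonzero. Normalize $\ip{v_i}{a}=1$. The numbers $\eta_i=\ip{v_i}{a'}$ are distinct by (b). With indices modulo $3$, put
\[
y_i=\eta_{i-1}v_i,\qquad z_i=\eta_{i+1}v_i .
\]
Both triples project on $a$ to $\{\eta_1,\eta_2,\eta_3\}$, and on $a'$ to $\{\eta_1\eta_2,\eta_2\eta_3,\eta_3\eta_1\}$. Hence $\nu=P(y)-P(z)$ is annihilated by $B_1,B_2,B_3$ and $C$. By (a), $\norm{\nu}=14$.

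In each case $\nu$ handles $C$ and some $j'\leq j$ blocks, and $\norm{\nu}\leq2^{j'+1}-2$. Multiplying by $1-t^v$, for a normal $v$ of each of the other $m-j'$ blocks, gives the required $\mu$.

\medskip
$(3)\to(2)$: Let $A$ be generic with $D\geq m(d-1)+r^*$. Suppose its columns annihilate $\mu\neq0$, where $\norm{\mu}\leq2n<2^{m+1}$. Since $d\geq4m^3$,
\[
\big(m-\tfrac1{4m}\big)(d+m-1)\leq m(d-1)<D .
\]
By Theorem \ref{th:box}, $\mu$ is a double box of some order $j$, and $j\leq r$ by \eqref{eq:r}.

A hyperplane contains at most $d-1$ columns. So all but at most $(m-j)(d-1)$ columns annihilate $\nu=P(y)-P(z)$. Write the number of columns annihilating $\nu$ as $j(d-1)+\Delta$. We will prove
\begin{equation}\label{eq:goal}
\Delta<j,\quad\text{and}\quad \Delta\leq j-2\ \text{ for odd } j\geq5 .
\end{equation}
This gives $D<m(d-1)+j^*\leq m(d-1)+r^*$, a contradiction. Two facts are needed.

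First, let $E\subset\R$ be a field of transcendence degree $\tau$ over $\Q$. If, for each $k$ in a set $I$, the column $a_k$ is orthogonal to $\rho_k$ linearly independent vectors of $E^d$, then
\begin{equation}\label{eq:tr}
\textstyle\sum_{k\in I}\rho_k\leq\tau .
\end{equation}
Indeed, adjoining the entries of these columns to $E$ gives transcendence degree at least $d|I|$ and at most $\tau+\sum(d-\rho_k)$. Scaling all $y_i,z_i$ by a common factor does not affect annihilation, so we may normalize one coordinate to $1$ when we use \eqref{eq:tr}.

Second, a column $a$ that annihilates $\nu$ is of one of two types. In {\em type I}, it is orthogonal to some $y_i$ and to some $z_l$. In {\em type II}, it is orthogonal to none of them. In both types $\prod\ip{y_i}{a}=\prod\ip{z_i}{a}$. In type II we also have
\begin{equation}\label{eq:II}
a\perp w:=\textstyle\sum(y_i-z_i),\quad \ip{y_i}{a}=\pm\ip{z_{\pi(i)}}{a}
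\end{equation}
for some permutation $\pi$. To get the products and the sums, substitute $t=\exp\theta$ in the projected identity and compare the coefficients of $\theta^j$ and $\theta^{j+1}$. To get $\pi$, use $1-t^{-\alpha}=-t^{-\alpha}(1-t^\alpha)$ to make the exponents in all factors positive. The monomial prefactors agree, because they are the lowest terms. The next lowest terms show that the factors with the smallest exponent agree. Cancel them and repeat.

Relabel the two lists so that $z_i=\lambda_iy_i$ for $i\leq\sigma$, while no $y_i$ is parallel to a $z_l$ when $i,l>\sigma$. Put $q=j-\sigma$, $\lambda=\lambda_1\cdots\lambda_\sigma$, and
\[
F(\xi)=\prod_{i>\sigma}\ip{y_i}{\xi}-\lambda\prod_{i>\sigma}\ip{z_i}{\xi}.
\]
By unique factorization, $F$ is the zero polynomial only when $q=0$ and $\lambda=1$.

\smallskip
{\em Case $F\neq0$.} Among the columns annihilating $\nu$, discard those orthogonal to one of $y_1,\ldots,y_\sigma$. The others are zeros of $F$. Let $D_1$ of them be of type I and $D_2$ of type II. Then
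\[
\Delta\leq D_1+D_2-q(d-1),\qquad D_1\leq q(d-1).
\]
If $F$ is constant or splits into real linear factors, then $\Delta\leq0$. So assume that $q\geq2$ and that $F$ has at most $q-2$ linear factors.

Let $E$ be generated by the $\lambda_i$ and by the coordinates of $y_i,z_i$ for $i>\sigma$. Then $\tau\leq2qd+\sigma-1$. Each of the $D_1$ columns is orthogonal to two independent vectors of $E^d$.

For a column $a$ of type II, iterate \eqref{eq:II} from an index $i>\sigma$ until the first return $\pi'(i)>\sigma$. This shows that $a$ is orthogonal to the $q$ nonzero vectors
\begin{equation}\label{eq:diff}
y_i-c_iz_{\pi'(i)}\qquad(i>\sigma),
\end{equation}
where $\pi'$ is a permutation and each $c_i$ is a signed product of some of the $\lambda_l$. Call the dimension of their real span the {\em rank} of $a$. From $F(a)=0$ we get $\prod c_i=\lambda$, so $F$ vanishes on the orthogonal complement of this span. Hence a column of rank one is a zero of a linear factor of $F$, and there are at most $(q-2)(d-1)$ such columns.

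(i) If $q=2$, no column has rank one. Then \eqref{eq:tr} gives $2(D_1+D_2)\leq4d+\sigma-1$, so $\Delta\leq(j+1)/2$.

(ii) If $q\geq3$ and no column has rank below $3$, then $2D_1+3D_2\leq2qd+\sigma-1$. Adding $D_1\leq q(d-1)$ gives $\Delta\leq(2j-1)/3$.

(iii) Suppose $q\geq3$ and the least rank is $\rho\in\{1,2\}$. The field $E$ is generated by the $\lambda_i$, the $z_i$ with $i>\sigma$, and the vectors \eqref{eq:diff} of a column of rank $\rho$. Hence $\tau\leq(q+\rho)d+2j$. For either value of $\rho$, \eqref{eq:tr} and the bound on columns of rank one give
\[
2(D_1+D_2)\leq(2q-1)d+2j\leq2q(d-1),
\]
because $d\geq4j$. So $\Delta\leq0$.

Since $j\geq2$ here, each of the three bounds implies \eqref{eq:goal}.

\smallskip
{\em Case $F=0$.} Now $z_i=\lambda_iy_i$ with $\lambda_i\neq1$ for all $i$, and $\prod\lambda_i=1$. Every column annihilating $\nu$ is orthogonal to one of the vectors $(1-\lambda_i)y_i$ or to their sum $w\neq0$. These vectors generate a field with $\tau\leq jd-1$, so $\Delta<j$ by \eqref{eq:tr}.

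Let $j\geq5$ be odd. If the $y_i$ are dependent over $\R$, the same field has $\tau\leq(j-1)(d+1)\leq j(d-1)$, and $\Delta\leq0$. So assume they are independent. Let $D_1\leq j(d-1)$ and $D_2$ count the two types. We may assume $D_2>0$.

The set $\Lambda=\{i:\lambda_i\neq-1\}$ is nonempty, since $j$ is odd. For a column of type II, we may choose $\pi$ in \eqref{eq:II} to fix every index outside $\Lambda$. On $\Lambda$ it has no fixed point, because $|\lambda_i|\neq1$ there. Along each of its cycles the $\lambda_i$ multiply to $\pm1$.

Let $\gamma$ be the largest number of cycles on $\Lambda$ among these permutations, and put $\kappa=|\Lambda|-\gamma\geq|\Lambda|/2$. The field generated by all $y_i$ and $\lambda_i$ has $\tau\leq jd-1+\kappa$. A cycle of length $\ell$ supplies $\ell-1$ independent vectors $y_i\mp\lambda_{\pi(i)}y_{\pi(i)}$. Thus a column of type II is orthogonal to $\kappa$ independent vectors of $\spn\{y_i:i\in\Lambda\}$. It is also orthogonal to $w$, which lies outside this span if $|\Lambda|<j$.

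Put $\kappa'=\kappa+1$ if $|\Lambda|<j$, and $\kappa'=\kappa$ otherwise. By \eqref{eq:tr}, $D_1+\kappa'D_2\leq jd-1+\kappa$. Together with $D_1\leq j(d-1)$, this gives
\[
\Delta\leq(j-1+\kappa)/\kappa' .
\]
If $|\Lambda|<j$, the right side is at most $j/2$. If $|\Lambda|=j$, it is less than $3$. This proves \eqref{eq:goal}.
\end{proof}

\begin{cor}
For $d\geq32$, $\Dmin(3,d)=2d$. For $d\geq108$, the values for $n=4,5,6,7$ are $3d-2$, $3d-2$, $3d-1$, $3d$. For every $n\geq 2$,
\[
\lim_{d\to\infty}\Dmin(n,d)/d=\lfloor\log_2 2n\rfloor .
\]
\end{cor}

\begin{cor}\label{cor:cp}
Let $d\geq4m^3$. If the binary expansion of $n$ begins with $10$, a generic matrix is a universal key exactly when it has the $m$-fold complement property. If it begins with $11$, this equivalence fails.
\end{cor}

The first corollary is a substitution in Theorem \ref{th:main}. For the second, a generic matrix has the $m$-fold complement property exactly when $D>m(d-1)$, and $r^*=1$ exactly when $r=1$.

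\begin{rem}
Some lower bound on $d$ is needed. By \cite[Theorem 1.3]{ls}, $\Dmin(n,2)>5\log_{12}(2n)-5$. This exceeds $m+1$ when $n$ is a large power of two.
\end{rem}

It remains to describe the ambiguities of a generic key near the threshold.

\begin{theor}\label{th:box}
Let $m\geq2$ and let $A\in\R^{d\times D}$ be generic, with
\[
D\geq\big(m-\tfrac1{4m}\big)(d+m-1).
\]
If $0<\norm{\mu}<2^{m+1}$ and every column of $A$ annihilates $\mu$, then $\mu$ is a double box.
\end{theor}

\begin{rem}
Step 1 below uses the classical generalized Wronskian criterion. Counting the zeros of a determinant to bound a sum of rank defects, as in Step 3, is the method of Guruswami and Kopparty \cite{gk} for subspace designs. The polytope in Step 4 is Vande Vate's fractional matroid matching polytope, which he showed to be half-integral \cite{vv}. Step 5 is an integer-valued version of Potapov's description of small Latin bitrades \cite{pot}, whose sizes echo the Kasami--Tokura weights of Reed--Muller codes \cite{kt}. We prove the forms of these facts that we need.
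\end{rem}

We use one counting lemma twice.

\begin{lem}\label{lem:chain}
Let $0=W_0\subset\cdots\subset W_g$ be subspaces and let $S$ be a finite set. Suppose that, for each $x\in S$, the set $x-S$ meets at least $h$ of the layers $W_i\setminus W_{i-1}$. Then each coset of $W_g$ that meets $S$ contains at least $2^h$ points of $S$.
\end{lem}

\begin{proof}
Induct on $g$, the case $g=0$ being trivial. We may assume that $S$ lies in one coset of $W_g$. If it lies in one coset of $W_{g-1}$, the top layer is never met and induction applies. Otherwise $S$ meets two such cosets, and each contains at least $2^{h-1}$ points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:box}]
Put $e=d+m-1$ and $\eps=1/(4m)$. Translate $\mu$ so that its support $S$ contains $0$. In this proof, subspaces of $\R^d$ and their dimensions are taken {\em over $\Q$}. Let $V$ be the span of $S$, so $\dim V<|S|<2^{m+1}$, and let $U_k=V\cap a_k^\perp$. The coefficients of $\mu$ sum to zero on each coset of $U_k$. Therefore
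\begin{equation}\label{eq:partner}
(x-S)\cap U_k\neq\{0\}\quad\text{for all }x\in S\text{ and all }k .
\end{equation}
Steps 1--4 find $m$ of the $U_k$ whose sum is direct. Step 5 deduces the theorem.

\medskip
{\em 1) The family $(U_k)$ is free.}
Let $s,s_1,\ldots,s_D$ be indeterminates, and put $K=\Q(s_1,\ldots,s_D)$. Call a family $(U_k)_{k\in I}$ of subspaces of a finite dimensional $\Q$-space $V$, where $I\subset\{1,\ldots,D\}$, {\em free} if the $K$-linear map
\begin{equation}\label{eq:free}
\begin{split}
\textstyle\bigoplus_{k\in I}(U_k\otimes K)&\longrightarrow (V\otimes K)^e,\\
(u_k)&\longmapsto\big(\textstyle\sum_k s_k^iu_k\big)_{0\leq i<e}
\end{split}
\end{equation}
is injective. Comparing dimensions, a free family satisfies
\begin{equation}\label{eq:design}
\textstyle\sum_{k\in I}\dim(U_k\cap W)\leq e\dim W
\end{equation}
for every subspace $W\subset V$.

A {\em section} is a $\Q$-linear map $\phi:V\to K[s]$ such that $s-s_k$ divides $\phi(u)$ whenever $k\in I$ and $u\in U_k$. Its degree is the largest degree in $s$ of its values. We claim that a family is free if and only if it has $\dim V$ sections of degree at most $e$ that are independent over $K(s)$.

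Suppose such sections exist, and let $(u_k)$ be in the kernel of \eqref{eq:free}. Then $\omega=\sum u_k/(s-s_k)$ is $O(s^{-e-1})$ at infinity. For each of the sections, extended $K(s)$-linearly, $\phi(\omega)$ is a polynomial that is $O(s^{-1})$, hence zero. So $\omega=0$, and all $u_k=0$.

Conversely, suppose the family is free. By duality, any linear maps $U_k\to K$ are the values at $s=s_k$ of a single linear map $V\to K[s]$ of degree less than $e$. Thus, for each linear form $\psi:V\to\Q$, we can correct $s^e\psi$ by terms of lower degree to get a section. A basis of forms $\psi$ gives independent sections. This proves the claim.

We now show, by induction on $\dim V$, that $(V\cap a_k^\perp)_k$ is free for every subspace $V\subset\R^d$ of dimension less than $2^{m+1}$. Let $V\neq0$. Consider the linear system
\[
\ip{\phi(u)}{a_k}=0\qquad(u\in U_k,\ 1\leq k\leq D)
\]
for an unknown $\Q$-linear map $\phi:V\to\R^d$. The inclusion is a nonzero solution. With the $U_k$ held fixed, the existence of a nonzero solution is expressed by the vanishing of minors, which are rational polynomials in the entries of $A$. Since $A$ is generic, they vanish identically. Substituting $a_k=(1,s_k,\ldots,s_k^{d-1})$ and solving over $K$ gives a section $\phi\neq0$ of degree less than $d$.

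Let $V_0=\ker\phi$. The family $(U_k\cap V_0)$ is free by induction. If the images of the $U_k$ in $V/V_0$ are free too, a kernel element of \eqref{eq:free} has all its components in $V_0\otimes K$, and so vanishes. We may therefore pass to $V/V_0$ and assume that $\phi$ is injective.

Let $\rho=\dim V$, and let $f=(f_1,\ldots,f_\rho)$ list the values of $\phi$ on a basis. They are independent over $\Q$. The derivations
\[
\partial_k=\frac{\partial}{\partial s_k}\ \ (k\geq1),\qquad
\partial_0=\frac{\partial}{\partial s}+\sum_{k\geq1}\partial_k
\]
of $K(s)$ commute, and their common field of constants is $\Q$. The vectors $\partial^\alpha f$, over all multi-indices $\alpha$, span $K(s)^\rho$. Otherwise the space of vectors $c$ with $\sum_ic_i\partial^\alpha f_i=0$ for all $\alpha$ is nonzero. It is stable under every derivation. So an element of minimal support, scaled to have an entry $1$, is rational, contradicting independence.

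List the multi-indices in graded lexicographic order. Keep $\alpha$ if $\partial^\alpha f$ is not in the span of the earlier vectors. Exactly $\rho$ indices are kept. Differentiating a dependence shows that, if $\alpha$ is kept, so is every index coordinatewise below it. As $\rho<2^{m+1}$, a kept index has at most $m$ nonzero entries.

None of the derivations raises the degree in $s$, and $\partial_l(s-s_k)=0$ for every $l\neq k$, including $l=0$. Hence, for the kept indices $\alpha$, the maps
\[
\prod_{k\geq1,\ \alpha_k>0}(s-s_k)\cdot\partial^\alpha\phi
\]
are $\rho$ independent sections of degree at most $d-1+m=e$. By the claim, the family is free.

\medskip
{\em 2) Removing the lines.}
Return to the original $S$, $V$ and $U_k$. Choose a maximal independent family of one-dimensional $U_k$. Let $L$ be their sum and $\ell=\dim L$. By \eqref{eq:partner} and Lemma \ref{lem:chain}, the image of $S$ in $V/L$ has at most $|S|/2^\ell$ points. In particular $p=m-\ell\geq0$.

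Compose \eqref{eq:free} with the projection modulo $L$. The kernel now has dimension at most $\ell e$. Deleting an index at which some kernel element is nonzero lowers this dimension. After at most $\ell e$ deletions the composite is injective. For the set $I$ of surviving indices, $U_k\cap L=0$, and the images of the $U_k$ in $V/L$ are free. No line survives, since all of them lie in $L$.

In Steps 3 and 4, we write $V$, $S$, $U_k$ for the images modulo $L$. Then \eqref{eq:partner} holds for $k\in I$, the set $S\ni0$ spans $V$, and
\[
|S|<2^{p+1},\quad |I|\geq(p-\eps)e,\quad \dim U_k\geq2 .
\]
It suffices to find $p$ of these $U_k$ with direct sum, since the corresponding original subspaces and the $\ell$ lines then have direct sum. This is trivial if $p\leq1$. Assume $p\geq2$, and put $\rho=\dim V$.

\medskip
{\em 3) The bound $\rho\leq2p+1$.}
Let $H_i$ be the dimension of the space of functions on $S$ given by polynomials of degree at most $i$ on $V$. Put $h_0=1$, $h_i=H_i-H_{i-1}$, and $T_i=\sum_{l\leq i}lh_l$. Then $h_1=\rho$ and $\sum h_i=|S|$. Let $b_{k,i}$ be the dimension of the subspace given by polynomials of degree at most $i$ on $V/U_k$.

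Choose a linear form $\psi$ that is injective on $S$. If $f+\psi f'=0$ on $S$, with $f,f'$ constant on cosets of $U_k$, then \eqref{eq:partner} forces $f'=f=0$ on $S$. Hence
\begin{equation}\label{eq:double}
H_i\geq b_{k,i}+b_{k,i-1}\qquad(i\geq1).
\end{equation}

By Step 1 there are $\rho$ independent sections of degree at most $e$. They are coordinates on $V\otimes K(s)$, and the numbers $H_i$, $b_{k,i}$ do not change under field extension. So we can choose monomials in the sections, $h_l$ of degree $l$ for each $l\leq i$, that are independent as functions on $S$. Their evaluation matrix has a nonzero minor of order $H_i$, a polynomial in $s$ of degree at most $eT_i$.

At $s=s_k$ every section vanishes on $U_k$, so the matrix has rank at most $b_{k,i}$ there. The minor is therefore divisible by $(s-s_k)^{H_i-b_{k,i}}$, and
\[
\textstyle\sum_{k\in I}(H_i-b_{k,i})\leq eT_i .
\]
Add these inequalities for $i$ and $i-1$ and use \eqref{eq:double}. With $c=p-\eps$, we obtain
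\[
R_i:=T_i+T_{i-1}-cH_{i-1}\geq0\qquad(i\geq1).
\]
Note that $R_1=\rho-c$. The polynomial $Z(x)=\sum h_ix^i$ thus satisfies, for $0\leq x<1$,
\[
\frac{(1+x)Z'(x)-cZ(x)}{1-x}=\sum_{i\geq1}R_ix^{i-1}\geq\rho-c .
\]
Integrating the derivative of $(1+x)^{-c}Z(x)$ gives
\[
2^{-c}|S|\geq1+(\rho-c)\int_0^1\frac{1-x}{(1+x)^{c+1}}\,dx .
\]
The integral decreases in $c$, and at $c=p$ it equals $(p-2+2^{1-p})/(p(p-1))$. So if $\rho\geq2p+2$, then
\[
2^\eps|S|\geq2^{p+1}+\delta_p,\quad
\delta_p=\frac{2^p(p-4)+2p+4}{p(p-1)} .
\]
We have $4p(\delta_p+1)\geq2^{p+1}$. For $p=2,\ldots,6$ this follows from $\delta_p=0,\frac13,1,\frac{23}{10},\frac{24}5$, and for $p\geq7$ from $2(p-4)\geq p-1$. Since $\eps\leq1/(4p)$ and $2^\eps\leq1+\eps$, we get
\[
(1+\eps)|S|\geq(1+\eps)2^{p+1}-1 .
\]
This contradicts $|S|\leq2^{p+1}-1$. Hence $\rho\leq2p+1$.

\medskip
{\em 4) Finding $p$ independent planes.}
Let $I_2$ be the set of $k\in I$ with $\dim U_k=2$. Consider the weights $(c_k)_{k\in I_2}$, $c_k\geq0$, such that
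\begin{equation}\label{eq:poly}
\textstyle\sum_kc_k\dim(U_k\cap W)\leq\dim W
\end{equation}
for all subspaces $W$. There are finitely many distinct inequalities, and they imply $c_k\leq1$, so these weights form a polytope. By \eqref{eq:design}, it contains the constant weight $1/e$, and $3|I|-|I_2|\leq e\rho$. So it has a vertex with
\begin{equation}\label{eq:value}
\textstyle\sum_k c_k\geq3p-3\eps-\rho .
\end{equation}

Call $W$ {\em tight} if \eqref{eq:poly} is an equality at this vertex. Each function $W\mapsto\dim(U_k\cap W)$ is supermodular. Hence sums and intersections of tight subspaces are tight, and the function is modular on tight subspaces whenever $c_k>0$.

Suppose $b$ planes have weight $1$. Each is tight, and so is their sum $W_0$. Inequality \eqref{eq:poly} for $W_0$ shows that the sum is direct, and that $U_k\cap W_0=0$ for all $k$ in
\[
J=\{k:0<c_k<1\}.
\]
Take a maximal chain $W_0\subset W_1\subset\cdots\subset W_g$ of distinct tight subspaces starting at $W_0$. Put $\chi(W)=(\dim(U_k\cap W))_{k\in J}$, and let $M$ be the $g\times|J|$ matrix with rows $\chi(W_i)-\chi(W_{i-1})$.

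Let $W$ be tight. By maximality $W\subset W_g$, and $(W\cap W_i)+W_{i-1}$ equals $W_{i-1}$ or $W_i$. By modularity, $\chi(W\cap W_i)-\chi(W\cap W_{i-1})$ is zero or the $i$th row of $M$. Thus $\chi(W)$ is a sum of rows. A nonzero vector in $\ker M$ would allow the vertex to be perturbed in both directions inside the polytope. So $M$ has independent columns, and $g\geq|J|$.

Tightness gives
\[
\textstyle\sum_{k\in J}M_{ik}c_k=\dim(W_i/W_{i-1}),
\]
and no $M_{ik}$ exceeds the right side. As $c_k<1$, each row has at least two nonzero entries. Each column sums to at most $2$. It follows that $g=|J|$, and that every row and column consists of two ones and zeros. Consequently each $W_i/W_{i-1}$ is one-dimensional, $\sum_{k\in J}c_k=g/2$, and $U_k\subset W_g$ for $k\in J$.

So $M$ is the incidence matrix of a disjoint union of cycles on $\{1,\ldots,g\}$, with edge set $J$. The cycles are odd, because $M$ is nonsingular. Let $q$ be their number.

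For $k\in J$, a nonzero vector of $U_k$ lies in a layer $W_i\setminus W_{i-1}$ with $i$ an endpoint of the edge $k$. By \eqref{eq:partner}, for each $x\in S$ the layers met by $x-S$ form a vertex cover. Such a cover has at least $(g+q)/2$ vertices. Extend the chain downward by the partial sums of the $b$ planes of weight $1$. Lemma \ref{lem:chain} then applies with
\[
h=b+(g+q)/2\geq\textstyle\sum_kc_k .
\]
Thus $h\leq p$, and $S$ meets at most $2^{p+1-h}-1$ cosets of $W_g$. Since $S\ni 0$ spans $V$ and $\dim W_g=2h-q$,
\begin{equation}\label{eq:rho}
\rho\leq2h-q+2^{p+1-h}-2 .
\end{equation}

Recall that $3\eps<1$. Step 3 and \eqref{eq:value} give $h\geq p-1$. For both $h=p-1$ and $h=p$, \eqref{eq:rho} reads $\rho\leq2p-q$. Using \eqref{eq:value} again, $p\geq h\geq p+q-3\eps$. Hence $q=0$ and $h=p$. Then $g=0$ and $b=p$, as required.

\medskip
{\em 5) Two boxes.}
Back in the original space, relabel so that $U_1\oplus\cdots\oplus U_m$ is direct. A {\em box} is an element $\pm t^vP(u_1,\ldots,u_m)$ with $0\neq u_i\in U_i$. Let $\nu\neq0$ be supported in this direct sum, with zero sum on every coset of every $U_i$. We claim:
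\begin{itemize}
\item[(a)] $\norm{\nu}\geq2^m$;
\item[(b)] if $\norm{\nu}<\frac32\cdot2^m$, then $\nu$ is a box;
\item[(c)] if $\norm{\nu}<2^{m+1}$, then $\nu$ is a sum of at most two boxes.
\end{itemize}
For $m=1$ this holds because $\norm{\nu}$ is even. For $m>1$, write $\nu=\sum_{u\in U_m}t^u\nu_u$, with the slices $\nu_u$ supported in $U_1\oplus\cdots\oplus U_{m-1}$. The slices sum to zero, and the induction hypothesis applies to the nonzero ones. At least two are nonzero, which gives (a).

If $\norm{\nu}<2^{m+1}$, at most three slices are nonzero. If there are two, then $\nu=(t^u-t^{u'})\nu_u$, and (b), (c) follow by induction. If there are three, then $\norm{\nu}\geq\frac32\cdot2^m$. Two of them, say $\nu_u$ and $\nu_{u'}$, are boxes, since otherwise $\norm{\nu}\geq(1+\frac32+\frac32)2^{m-1}$. Then
\[
\nu=(t^u-t^{u''})\nu_u+(t^{u'}-t^{u''})\nu_{u'} ,
\]
which proves (c).

By (a), the support of $\mu$ meets only one coset of $U_1\oplus\cdots\oplus U_m$, so (c) applies to $\mu$. A single box is a double box of order $1$, because $t^uP(u)=P(2u)-P(u)$.

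If $\mu$ is a sum of two boxes, they have a common vertex with opposite signs, as $\norm{\mu}<2^{m+1}$. Base both boxes at that vertex. Then
\[
\mu=\pm t^v\big(P(y_1,\ldots,y_m)-P(z_1,\ldots,z_m)\big)
\]
with nonzero $y_i,z_i\in U_i$. Factor out the terms with $y_i=z_i$, leaving $j\geq1$ indices. Because the sum of the $U_i$ is direct, the two remaining products share only their constant term. Hence $\norm{\mu}=2^{m-j}(2^{j+1}-2)$. Directness also gives the other conditions of Definition \ref{def:box}.
\end{proof}

\section{Conclusion}

The count $2d-1$, shared by real phase retrieval and the sorting encoder for two points, is the first case of the formula $\Dmin(n,d)=m(d-1)+r^*$. We proved this formula for all $n$ and all $d\geq4m^3$. In that range no special key is shorter than a generic one. For generic keys, the complement property continues to characterize universality exactly when the binary expansion of $n$ begins with $10$.

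We do not know the least dimension from which the formula holds. For $n>2$ our results also leave open a simple test of universality for an arbitrary key, and a formula for the lower Lipschitz constant. Both are available for $n=2$ \cite{bt}.

\begin{thebibliography}{10}

\bibitem{bce}
R.~Balan, P.~Casazza, and D.~Edidin, ``On signal reconstruction without phase,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~20, 2006.

\bibitem{bhs}
R.~Balan, N.~Haghani, and M.~Singh, ``Permutation invariant representations with applications to graph deep learning,'' arXiv:2203.07546.

\bibitem{bt}
R.~Balan and E.~Tsoukanis, ``Relationships between the phase retrieval problem and permutation invariant embeddings,'' arXiv:2306.13111.

\bibitem{dym}
N.~Dym, M.~Wellershoff, E.~Tsoukanis, D.~Levy, and R.~Balan, ``Quantitative bounds for sorting-based permutation-invariant embeddings,'' arXiv:2510.22186.

\bibitem{mps}
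J.~Matou\v{s}ek, A.~P\v{r}\'{\i}v\v{e}tiv\'y, and P.~\v{S}kovro\v{n}, ``How many points can be reconstructed from $k$ projections?'' \emph{SIAM J. Discrete Math.}, vol.~22, 2008.

\bibitem{ls}
C.~G. Lester and R.~H. S{\o}rensen, ``How many sorted projections determine any $n$ points in $k$ dimensions?'' arXiv:2611.06470.

\bibitem{gk}
V.~Guruswami and S.~Kopparty, ``Explicit subspace designs,'' \emph{Combinatorica}, vol.~36, 2016.

\bibitem{vv}
J.~H. Vande~Vate, ``Fractional matroid matchings,'' \emph{J. Combin. Theory Ser. B}, vol.~55, 1992.

\bibitem{pot}
V.~N. Potapov, ``Multidimensional Latin bitrades,'' arXiv:1104.1295.

\bibitem{kt}
T.~Kasami and N.~Tokura, ``On the weight structure of Reed--Muller codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~16, 1970.

\end{thebibliography}

\end{document}
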